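# Loss estimation and confidence balls for the Aalen multiplicative intensity

Claude

*Autonomous unpublished manuscript*

We ask how accurately the data can reveal the error of an estimator in the Aalen multiplicative intensity model. The loss is the squared random norm, the intensity lies in a known Hölder ball of regularity $\alpha$, and the predictable process is bounded by $A$ but follows an unknown mechanism. For a regular histogram with a large number $D\le A^{1/(2\alpha+1)}$ of bins, no statistic estimates the loss with an error uniformly of smaller order than $D/A$. For rate-optimal estimators that use only the past, a single correction of the least-squares contrast estimates the loss with error $A^{-1+1/(2\alpha+1)}$ if $\alpha\le1/2$, $A^{-1+1/(4\alpha)}$ if $1/2\le\alpha\le1$, and $A^{-1+3/(8\alpha+4)}$ if $\alpha\ge1$. These orders are optimal for $\alpha\ne1/2$. We construct honest confidence balls that adapt to all regularities from $\alpha$ to $\max\{\alpha,\min(2\alpha-1/2,\,3\alpha/2)\}$, and prove that this limit, which replaces the classical $2\alpha$, cannot be exceeded.

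*Keywords:* adaptive confidence sets; counting processes; loss estimation; Mallows heuristic; multiplicative intensity model; quadratic functionals

## 1. Introduction

### 1.1. The context

Let $N$ be a counting process on $[0,1]$ whose compensator is

$$\Lambda_t=\int_0^t Y_u\,s(u)\,\mathrm du, \tag{1.1}$$

where $s$ is an unknown function and $Y$ is an observed predictable process with $0\le Y\le A$. This is the model of Aalen (1978); see Andersen *et al.* (1993). It requires no independent individuals, and it lets the exposure $Y$ react to the past in any way.

Reynaud-Bouret (2006) estimates $s$ by penalized projection for the random norm weighted by $Y$. Her penalties are motivated by the Mallows heuristic, according to which a penalized contrast approximates the loss up to an additive constant. Her minimal criteria strategy relies on the same approximation to compare different kinds of estimator. For histograms she justifies the penalties when $N$ is a sum of independent processes. Further risk bounds for counting processes were obtained by Baraud and Birgé (2009), Comte *et al.* (2011) and Hansen *et al.* (2015). We address the question behind the heuristic: can the loss be recovered from the data under (1.1) alone?

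For independent observations this question leads to the theory of honest confidence balls (Li 1989; Cai and Low 2006; Robins and van der Vaart 2006; Bull and Nickl 2013). With $n$ observations and regularity $\alpha$, the loss of a rate-optimal estimator can be estimated, after sample splitting, to within $n^{-4\alpha/(4\alpha+1)}$. Honest balls can therefore adapt to the regularities in $[\alpha,2\alpha]$. Aronow and Lopatto (2026) treat binary regression without smoothness of the design density. Relatedly, the squared norm can be estimated at the parametric rate when $\alpha\ge1/4$ (see Bickel and Ritov 1988). Under (1.1) there are no independent subsamples on which to base such arguments. Feedback in the design is known to have a cost in linear regression, where it is logarithmic in the sample size for fixed dimension (Khamaru *et al.* 2021; Lin *et al.* 2023).

We show that under (1.1) the cost is polynomial, and we determine it. We also show that the answer depends on whether or not the estimator uses the future.

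### 1.2. Tools and results

Write $\mu(\mathrm dt)=Y_t\,\mathrm dt$ and $M=N-\Lambda$, and set

$$\|f\|^2=\int_0^1f^2\,\mathrm d\mu,\qquad \gamma(f)=\|f\|^2-2\int_0^1f\,\mathrm dN,\qquad \nu(f)=\int_0^1f\,\mathrm dM .$$

Thus $\|f\|^2$ and $\gamma(f)$ are $A$ times the squared random norm and the contrast of Reynaud-Bouret (2006). All the rates below must be divided by $A$ to return to that scale, which is the one used in the abstract. We have

$$\gamma(f)-\gamma(s)=\|s-f\|^2-2\nu(f-s). \tag{1.2}$$

For $\alpha>0$ let $k$ be the largest integer smaller than $\alpha$. Let $|s|_\alpha$ be the maximum of $\|s\|_\infty,\dots,\|s^{(k)}\|_\infty$ and of the Hölder constant of order $\alpha-k$ of $s^{(k)}$. Fix $L\ge2$ and put $\mathcal H_\alpha=\{s\ge0:|s|_\alpha\le L\}$. These sets decrease as $\alpha$ increases. Let $\mathcal P_\alpha$ be the class of all processes, on any filtered space, that satisfy (1.1) with $0\le Y\le A$ and $s\in\mathcal H_\alpha$.

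A *statistic* is a function of $(N,Y)$, which may depend on $A$, $\alpha$ and $L$. An estimator $f$ is *predictable* if $t\mapsto f(t)$ is predictable for the filtration generated by $N_t$ and $\mu([0,t])$. This is a stronger requirement than belonging to a predictable model, whose coefficients may be fitted on the whole path. For a predictable estimator,

$$\mathbb E\,\nu(f-s)^2\le L\,\mathbb E\|s-f\|^2. \tag{1.3}$$

Let $D_\alpha=A^{1/(2\alpha+1)}$. This is the usual minimax order of the loss (Reynaud-Bouret 2003, 2006). We call $f$ *rate-optimal* if $\sup_{\mathcal P_\alpha}\mathbb E\|s-f\|^2=O(D_\alpha)$. Our results involve a precision $\Delta_\alpha$ and a regularity $\alpha^*$, defined in the following table. The last column recalls their classical counterparts.

| | $\alpha\le1/2$ | $1/2\le\alpha\le1$ | $\alpha\ge1$ | independent data |
|---|---|---|---|---|
| $\Delta_\alpha$ | $D_\alpha$ | $A^{1/(4\alpha)}$ | $D_\alpha^{3/4}$ | $A^{1/(4\alpha+1)}$ |
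| $\alpha^*$ | $\alpha$ | $2\alpha-1/2$ | $3\alpha/2$ | $2\alpha$ |

Section 2 shows that the loss of a histogram cannot be recovered. Section 3 shows that the loss of a rate-optimal predictable estimator can be recovered to within $\Delta_\alpha$, and no better if $\alpha\neq1/2$. Section 4 proves that $[\alpha,\alpha^*]$ is the exact range of adaptation of confidence balls. The longer proofs are in Section 5.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\alpha$ and $L$, and $a\asymp b$ if also $b\lesssim a$. Throughout, $A$ is large enough, depending on $\alpha$, $L$ and the error probabilities involved.

## 2. Histogram estimators

Let $\hat s_D=\sum_I[N(I)/\mu(I)]\mathbb 1_I$, with $0/0=0$, be the projection estimator on the regular partition with $D$ bins. The Mallows heuristic corrects its contrast by a term of order $D$. The next result shows that an error of this same order remains, whatever statistic is used.

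**Theorem 1.** *For every $\alpha>0$ there are positive constants $c$ and $C$ such that, for every integer $D$ with $C\le D\le D_\alpha$ and every statistic $U$,*

$$\sup_{\mathcal P_\alpha}\mathbb P\Big(\big|U-\|s-\hat s_D\|^2\big|\ge cD\Big)\ge\frac13 .$$

The exposure at the end of a bin can be correlated with the part of the earlier noise that the data do not reveal. This changes the loss without changing the law of the observations. It is possible because $\hat s_D(t)$ depends on what happens after $t$, so we turn to estimators that do not.

## 3. Predictable estimators

### 3.1. Construction and risk

We use discounted least squares, updated whenever a Gram determinant has grown enough. Determinant counting goes back to Lai and Wei (1982), and updates of this kind to Abbasi-Yadkori *et al.* (2011). Assessing an estimator by its successive forecasts is the prequential principle of Dawid (1984).

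In this subsection we assume only that $\mu([0,1])\le B$ for a constant $B$. Let $d=\lceil3\alpha/2\rceil$ and $\theta=2^{-1/(2d)}$, and let $\Pi$ be the space of polynomials of degree less than $d$. For a measure $q$ we write $q(h)=\int h\,\mathrm dq$.

Suppose we are given at most $n'$ stopping times in $(0,1]$, called *forced times*, which include the grid $\{1/n,2/n,\dots,1\}$. Let $\tau_0=0$ and let $q_0$ be Lebesgue measure on $[-1,0]$. As long as $\tau_k<1$, put

$$w_k(t)=\sup\{p(t)^2:p\in\Pi,\ q_k(p^2)\le1\}.$$

This polynomial is the sum of the squares of a $q_k$-orthonormal basis of $\Pi$. Let $\tau_{k+1}$ be the first $t>\tau_k$ that is forced or satisfies $\int_{\tau_k}^tw_k\,\mathrm d\mu=1$. Define the *block* $I_k$ and the next measure by

$$I_k=(\tau_k,\tau_{k+1}],\qquad q_{k+1}=\theta\,(q_k+\mu|_{I_k}).$$

We extend $s$ by zero to $[-1,0)$. Sums over $k$ run over the blocks.

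**Lemma 1.** *There are at most $2n'+C\ln(2+B)$ blocks, where $C$ depends only on $d$. For every function $h$ vanishing on $[-1,0)$,*

$$\sum_kq_k(h^2)\lesssim\|h\|^2. \tag{3.1}$$

*If $s\in\mathcal H_\beta$ with $\beta\le d$, and $P_k$ is its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $\tau_k$, then*

$$\sum_kq_k\big((s-P_k)^2\big)\lesssim1+Bn^{-2\beta}. \tag{3.2}$$

*Proof.* Let $\det q$ be the Gram determinant of the monomial basis of $\Pi$ in $\mathbb L^2(q)$. Since $\det(\mathrm{Id}+G)\ge1+\operatorname{tr}G$ for positive semidefinite $G$,

$$\det q_{k+1}\ge2^{-1/2}\Big(1+\int_{I_k}w_k\,\mathrm d\mu\Big)\det q_k .$$

The factor is at least $2^{-1/2}$ for a block ending at a forced time, and equals $2^{1/2}$ for any other block. As $\det q_k\lesssim(1+B)^d$, the bound on the number of blocks follows.

Next, $q_k=\theta^kq_0+\sum_{j<k}\theta^{k-j}\mu|_{I_j}$, which gives (3.1). It also gives (3.2), because $|s-P_k|\le L((k-j)/n)^\beta$ on $I_j$ for $j<k$, and $|P_k|\lesssim1$ on $[-1,0]$. □

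Now take only the grid as forced times. Let $p_k$ minimize

$$q_k(p^2)-2\sum_{j<k}\theta^{k-j}\int_{I_j}p\,\mathrm dN$$

over $p\in\Pi$. The *forecaster of order $n$* is the predictable estimator $g$ equal to $p_k$ on $I_k$, and to zero on $[-1,0]$. We measure its roughness by the observable quantity

$$V=\sum_kq_k\big((g-p_k)^2\big).$$

**Proposition 1.** *If $\mu([0,1])\le B$ and $s\in\mathcal H_\beta$ with $\beta\le d$, then*

$$\mathbb E\big(\|s-g\|^2+V\big)\lesssim n+\ln(2+B)+Bn^{-2\beta}.$$

*Proof.* Consider the linear form $\zeta_k(p)=\sum_{j<k}\theta^{k-j}\int_{I_j}p\,\mathrm dM$ on $\Pi$, and let $X_k$ be its squared dual norm for $\mathbb L^2(q_k)$. The polynomial $p_k$ is the sum of the $q_k$-projection of $s$ on $\Pi$ and of a polynomial of squared norm $X_k$.

We have $q_{k+1}\ge\theta q_k$ and $\int_{I_k}w_ks\,\mathrm d\mu\le L$. Expanding in a $q_k$-orthonormal basis therefore gives $\mathbb E(X_{k+1}\mid\mathcal F_{\tau_k})\le\theta(X_k+L)$ on $\{\tau_k<1\}$. Hence $\mathbb E(X_k\mathbb 1_{\tau_k<1})\lesssim1$, and Lemma 1 yields $\mathbb E\sum_kX_k\lesssim n+\ln(2+B)$.

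Both $q_k((s-p_k)^2)$ and $q_k((P_k-p_k)^2)$ are $\lesssim X_k+q_k((s-P_k)^2)$. Moreover, since $\int_{I_k}w_k\,\mathrm d\mu\le1$,

$$\int_{I_k}(s-g)^2\,\mathrm d\mu\le2L^2n^{-2\beta}\mu(I_k)+2q_k\big((P_k-p_k)^2\big).$$

Summing and using (3.2) bounds the risk. Finally, $V\lesssim\|s-g\|^2+\sum_kq_k((s-p_k)^2)$ by (3.1). □

In particular, the forecaster of order $\lceil D_\alpha\rceil$ is rate-optimal.

### 3.2. A substitute for the chi-square statistic

Let $\alpha>1/2$. For a level $x\in[D_{\alpha^*},D_\alpha]$, set

$$\Delta=\Delta(x)=A^{1/(4\alpha)}x^{(\alpha-1)_+/(4\alpha)},\qquad D=\big\lceil(A/x)^{1/(2\alpha)}\big\rceil .$$

Then $\Delta(D_{\alpha^*})=D_{\alpha^*}$ and $\Delta(D_\alpha)=\Delta_\alpha$. We also have

$$\Delta\le x\le D,\qquad AD^{-2\alpha}\le x,\qquad D\sqrt x\lesssim\Delta^2. \tag{3.3}$$

Let $g=g_x$ be the forecaster of order $\lceil x\rceil$, with roughness $V=V_x$ and loss $Q=Q_x=\|s-g\|^2$. We estimate $Q$ in three steps.

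*Weights.* Run the block construction a second time. The forced times are now the grid of step $1/D$ together with the end points of the blocks of $g$. Denote the new objects by $I'_k$, $q'_k$, $w'_k$. By Lemma 1 there are $\lesssim D$ new blocks. For $t\in I'_k$ put

$$a_t=\Delta\Big(\frac1A+\frac{w'_k(t)}D\Big)^{1/2},\qquad J_t=\mathbb 1_{\{a_t\le1/\ln A\}} .$$

Both processes are predictable, and

$$\int_0^1a^2\,\mathrm d\mu\lesssim\Delta^2. \tag{3.4}$$

*Tracking the residual.* Let $\kappa$ be the inverse of the increasing bijection

$$u\longmapsto4L\Big(\arctan u+\frac{\operatorname{arsinh}u}{\ln A}\Big).$$

Define processes $Z$, $v$ and $H$, all starting at zero, by

$$\mathrm dZ=Ja\,(\mathrm dN-g\,\mathrm d\mu),\qquad \mathrm dv=Ja^2\,\mathrm d\mu,\qquad \mathrm dH=\mathrm dZ-u\,\mathrm dv,\qquad u_t=\kappa(H_{t-}).$$

Between the jumps of $N$, the process $H$ solves an ordinary differential equation. The solution is unique and does not explode, since $\kappa$ is smooth and $h\kappa(h)\ge0$.

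*Times of large weight.* The process $\int(1-J)\,\mathrm dN$ satisfies (1.1) with exposure $(1-J)Y$. Let $\|\cdot\|_\circ$, $\gamma_\circ$ and $\nu_\circ$ be the corresponding norm, contrast and martingale integral. Let $g_\circ$ be its forecaster of order $\lceil\Delta\rceil$.

Our estimator of $Q$ is

$$\hat Q=\hat Q_x=\int_0^1u\,\mathrm dZ+\gamma_\circ(g)-\gamma_\circ(g_\circ).$$

**Proposition 2.** *Let $\alpha>1/2$, $x\in[D_{\alpha^*},D_\alpha]$ and $1\le\lambda\le\Delta$. For every process in $\mathcal P_\alpha$, with probability at least $1-4/\lambda$,*

$$|\hat Q-Q|\lesssim\lambda\Big(\Delta+\frac Q\Delta\Big)+\Delta\sqrt{\frac{Q+V}x}.$$

The process $\int u\,\mathrm dv$ stays within a bounded distance of $Z$. An integration by parts then bounds the bias of $\hat Q$ by a total variation, however $Y$ reacts to the noise. When $\alpha\ge1$ and $x=D_\alpha$, this bias is at most of order $D_\alpha^{3/2}/\Delta$ and the fluctuations are of order $\Delta$. Balancing the two gives the exponent $3/4$.

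The choice of $\kappa$ adapts to jump processes the pursuit of Brownian motion with a tangent drift studied by Lifshits and Setterqvist (2015). Summation by parts against a bounded state is familiar from sigma-delta quantization (Daubechies and DeVore 2003).

### 3.3. Minimax precision

By (1.2) and (1.3), an estimate of the single number $\gamma(s)$ gives an estimate of the loss of every predictable estimator.

**Theorem 2.** *Let $\alpha>0$.*

(i) *There is a statistic $\hat\gamma$ with the following property. For every $\eta>0$ there is $C=C(\alpha,L,\eta)$ such that, for every process in $\mathcal P_\alpha$ and every predictable estimator $f$ with finite risk,*

$$\mathbb P\Big(\big|\gamma(f)-\hat\gamma-\|s-f\|^2\big|>C\big[\Delta_\alpha+(\mathbb E\|s-f\|^2)^{1/2}\big]\Big)\le\eta .$$

(ii) *Let $\alpha\ne1/2$. There is $c>0$ such that, for any predictable estimators $f=f_A$ with $\sup_{\mathcal P_\alpha}\mathbb E\|s-f\|^2=o(\Delta_\alpha^2)$,*

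$$\liminf_{A\to\infty}\ \inf_U\ \sup_{\mathcal P_\alpha}\mathbb P\Big(\big|U-\|s-f\|^2\big|\ge c\Delta_\alpha\Big)\ge\frac13,$$

*where the infimum is over all statistics.*

Since $D_\alpha=o(\Delta_\alpha^2)$, all rate-optimal predictable estimators share the same optimal precision $\Delta_\alpha$ when $\alpha\ne1/2$. This precision is negligible compared with $D_\alpha$ if $\alpha>1/2$, but not if $\alpha<1/2$.

The estimator $f=0$ has risk at most $L^2A$. Also $\Delta_\alpha\le\sqrt A$ for $\alpha\ge1/2$, while $A=o(\Delta_\alpha^2)$ for $\alpha<1/2$. Theorem 2 therefore has the following consequence.

**Corollary 1.** *The functional $A^{-1}\int_0^1s^2(t)Y_t\,\mathrm dt$ can be estimated with error $O_{\mathbb P}(A^{-1/2})$, uniformly over $\mathcal P_\alpha$, if and only if $\alpha\ge1/2$. For $\alpha<1/2$ its minimax rate in probability is $A^{-2\alpha/(2\alpha+1)}$.*

The lower bounds here and in the next section come from one construction.

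**Proposition 3.** *Let $\alpha\ne1/2$, $\varepsilon>0$ and $z\in\{\Delta_\alpha,D_{\alpha^*}\}$. There exist $c=c(\alpha,\varepsilon)>0$, two finite mixtures $\mathbb P_0,\mathbb P_1$ of processes in $\mathcal P_\alpha$, and a statistic $\Theta$ such that:*

(a) *the two laws of $(N,Y)$ are within $\varepsilon$ in total variation;*

(b) *$\|s-1\|^2\le D_\alpha$ under both mixtures;*

(c) *$\mathbb P_0(\|s-1\|^2=\Theta)=1$ and $\mathbb P_1(\|s-1\|^2\ge\Theta+cz)\ge1-\varepsilon$;*

(d) *if $z=D_{\alpha^*}$, then $\Theta=0$ and $\mathbb P_0$ is a single process with $s\equiv1$.*

## 4. Confidence balls

### 4.1. The range of adaptation

Fix $\eta\in(0,1/4)$. Consider a pair $(\tilde s,\hat R)$ consisting of an arbitrary estimator and a non-negative statistic. It is *honest* if

$$\inf_{\mathcal P_\alpha}\mathbb P\big(\|s-\tilde s\|^2\le\hat R\big)\ge1-\eta .$$

It *adapts to* $\beta\ge\alpha$ if $\inf_{\mathcal P_\beta}\mathbb P(\hat R\le CD_\beta)\ge1-\eta$ for a constant $C$ independent of $A$.

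**Theorem 3.** *Let $\alpha>0$.*

(i) *There is an honest pair such that, for all $\beta\ge\alpha$,*

$$\inf_{\mathcal P_\beta}\mathbb P\big(\hat R\le C(\alpha,L,\eta)\,D_{\min(\beta,\alpha^*)}\big)\ge1-\eta .$$

(ii) *If $\alpha\ne1/2$, there is a process with $s\equiv1$ under which every honest pair satisfies*

$$\mathbb P\big(\hat R\ge c(\alpha,\eta)\,D_{\alpha^*}\big)\ge1-3\eta .$$

(iii) *For every $\alpha>0$ and $\beta\ge\alpha$, an honest pair adapting to $\beta$ exists if and only if $\beta\le\alpha^*$.*

### 4.2. Comments

The upper bounds use only $\int_0^1Y_t\,\mathrm dt\le A$. They need no lower bound on $Y$, no regularity of its paths and no bound on the number of jumps of $N$. They do require $\alpha$ and $L$ to be known.

In the lower bounds, $Y$ takes only the values $0$ and $A$. For each $s$ it follows a randomized rule based on the observed past. The rule is unknown to the statistician, and the least favourable mixtures let it vary with $s$. We claim no lower bound for a known rule, or for sums of independent processes.

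At $\alpha=1/2$, we can apply Theorems 2(ii) and 3(ii) with a slightly larger regularity. This gives lower bounds $A^{1/2-\epsilon}$, for every $\epsilon>0$, on the precision for rate-optimal predictable estimators and on $\hat R$. The exponent is thus determined at this point too, but the exact order is not.

## 5. Proofs of the main results

Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Let $\psi_I$ be its affine copy on an interval $I$. For disjoint intervals of common length $h\le1$ and arbitrary signs,

$$\Big|\sum_I\pm\psi_I\Big|_\alpha\lesssim h^{-\alpha}. \tag{5.1}$$

**Proof of Theorem 1.** Put $\ell=A/(4D)$ and $b=c_0\ell^{-1/2}$. The bins are treated independently and in the same way.

In a given bin, let $I$ be the first half, $I'$ the middle half of $I$, and $I''$ the last quarter of the bin. Draw a uniform sign $\xi$ and let $s=1+b\xi\psi_I$ on the bin. By (5.1) and $D\le D_\alpha$, we have $s\in\mathcal H_\alpha$ if the constant $c_0$ is small.

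Set $Y=A$ on $I'$, $Y=eA$ on $I''$, and $Y=0$ on the rest of the bin. The variable $e\in\{0,1\}$ is drawn at the end of $I'$. With $X=N(I')-\ell$ and $\pi=\mathbb E(\xi\mid X)$, we define two mixtures by

$$\mathbb P_\pm(e=1\mid\xi,\text{past})=\tfrac12\pm\tfrac14\operatorname{sgn}(X)(\xi-\pi).$$

The count $X$ is sufficient for $\xi$. Hence, given the observed past, $e$ is a fair coin under both mixtures. Since $s=1$ on $I''$, the observations have the same law under $\mathbb P_+$ and $\mathbb P_-$.

Let $X'=N(I'')-e\ell$. On the bin, $\hat s_D-1=(X+X')/((1+e)\ell)$. The contribution of the bin to the loss is therefore

$$\frac{(X+X')^2}{(1+e)\ell}+b^2\ell+W,\qquad W=b\xi(-2X+eX-X').$$

Only $W$ is unobservable. We have $\mathbb E_\pm W^2\lesssim1$ and $\mathbb E_\pm(\xi X')=0$, so that

$$\mathbb E_+W-\mathbb E_-W=\tfrac b2\,\mathbb E\big[|X|(1-\pi^2)\big].$$

As $\ell\to\infty$ uniformly in $D\le D_\alpha$, the event $\{\sqrt\ell\le|X|\le2\sqrt\ell\}$ has probability bounded away from zero. On this event the posterior log-odds $(\ell+X)\ln\frac{1+b}{1-b}-2b\ell$ is bounded. Thus $\mathbb E_+W-\mathbb E_-W\ge4c$ for a constant $c>0$.

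Let $U'$ be $U$ minus the observable part of the loss. The two events $\{|U'-D\,\mathbb E_\pm W|<2cD\}$ are observable and disjoint, so one of them has probability at most $1/2$. Under the corresponding mixture, Chebyshev's inequality for the sum of the $D$ copies of $W$ gives

$$\mathbb P\big(|U-\|s-\hat s_D\|^2|\ge cD\big)\ge\tfrac12-O(1/D).$$

The same bound holds for at least one component of the mixture. □

The next lemma is a variant of the inequality of Dubins and Savage (1965).

**Lemma 2.** *Suppose that $0\le X_t\le F_t+W_t$, where $F$ is continuous, adapted and non-decreasing, $W$ is a local martingale, and $F_0=W_0=0$. For all $\Delta,\lambda>0$, with probability at least $1-\lambda^{-2}$,*

$$\sup_{t\le1}X_t^{1/2}\le\lambda(\Delta+F_1/\Delta).$$

*Proof.* The process $S=(F+W)(\Delta^2+F)^{-2}+(\Delta^2+F)^{-1}$ satisfies

$$\mathrm dS=(\Delta^2+F)^{-2}\,\mathrm dW-2(F+W)(\Delta^2+F)^{-3}\,\mathrm dF .$$

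It is thus a non-negative local supermartingale starting at $\Delta^{-2}$. By the maximal inequality, it exceeds $\lambda^2\Delta^{-2}$ with probability at most $\lambda^{-2}$. □

**Proof of Proposition 2.** If $\alpha\ge1$, let $\bar s=s$. If $\alpha<1$, let $\bar s$ be the piecewise linear interpolant of $s$ on the grid of step $1/\lceil\Delta^2\rceil$. In that case $\Delta^{2\alpha}=\sqrt A$, so $|s-\bar s|\lesssim A^{-1/2}$ and $\bar s$ has Lipschitz constant $\lesssim\Delta^2A^{-1/2}$.

Put $\varphi=(s-g)/a$, $\bar\varphi=(\bar s-g)/a$ and $\mathrm d\tilde M=Ja\,\mathrm dM$. Then

$$\mathrm dZ=\varphi\,\mathrm dv+\mathrm d\tilde M,\qquad \mathrm d\langle\tilde M\rangle\le L\,\mathrm dv,\qquad\int\varphi^2\,\mathrm dv=\|J(s-g)\|^2,\qquad\int(\varphi-\bar\varphi)^2\,\mathrm dv\lesssim1 .$$

Substituting $u\,\mathrm dv=\mathrm dZ-\mathrm dH$ in $\int\bar\varphi u\,\mathrm dv$, we obtain the identity

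$$\int u\,\mathrm dZ-\|J(s-g)\|^2=\int(u+\bar\varphi)\,\mathrm d\tilde M+\int(u-\varphi)(\varphi-\bar\varphi)\,\mathrm dv-\int\bar\varphi\,\mathrm dH. \tag{5.2}$$

*Step 1: control of $u$ and $H$.* Let $\Phi(h)=\int_0^h\kappa\ge0$. By the definition of $\kappa$,

$$\kappa'\le\frac1{4L}\min\big\{1+\kappa^2,\ (1+\kappa^2)^{1/2}\ln A\big\}.$$

The second bound shows that $1+\kappa^2$ varies by a factor at most $\mathrm e^{1/(2L)}\le2$ over an interval of length $1/\ln A$. The first then gives, for $0\le y\le1/\ln A$,

$$\Phi(h+y)-\Phi(h)-y\kappa(h)\le\frac{y^2}{4L}\big(1+\kappa(h)^2\big).$$

The jumps of $H$ have size $Ja\le1/\ln A$. By the change of variables formula,

$$\Phi(H_t)\le\int_0^tu\,\mathrm d\tilde M+\int_0^t(u\varphi-u^2)\,\mathrm dv+\frac1{4L}\int_0^t(1+u^2)Ja^2\,\mathrm dN .$$

The compensator of the last term is at most $\frac14\int_0^t(1+u^2)\,\mathrm dv$, and $u\varphi\le u^2/4+\varphi^2$. Hence

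$$\Phi(H_t)+\frac12\int_0^tu^2\,\mathrm dv\le\int_0^t\Big(\varphi^2+\frac14\Big)\mathrm dv+\text{a local martingale}. \tag{5.3}$$

Let $T_t=\int_0^t(u+\bar\varphi)\,\mathrm d\tilde M$. Then $T_t^2$ is at most $2L\int_0^t(u^2+\bar\varphi^2)\,\mathrm dv$ plus a local martingale. Adding $4L+2$ times (5.3) shows that Lemma 2 applies to

$$X_t=T_t^2+\Phi(H_t)+\int_0^tu^2\,\mathrm dv,$$

with $F_1\lesssim\Delta^2+Q$ by (3.4). So, with probability at least $1-\lambda^{-2}$,

$$|T_1|+\Big(\int_0^1u^2\,\mathrm dv\Big)^{1/2}+\sup_t\Phi(H_t)^{1/2}\lesssim\lambda(\Delta+Q/\Delta). \tag{5.4}$$

By the Cauchy–Schwarz inequality and $\sqrt Q\le\Delta+Q/\Delta$, the first two terms on the right of (5.2) are then $\lesssim\lambda(\Delta+Q/\Delta)$.

Proposition 1 gives $\mathbb EQ\lesssim A$, so $Q\lesssim\lambda A$ with probability at least $1-1/\lambda$. On both events, $\sup_t\Phi(H_t)$ is at most a fixed power of $A$. Taking $\kappa$ as the variable of integration in $\Phi$ gives

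$$\Phi(h)\ge\frac{4L}{\ln A}\big[(1+\kappa(h)^2)^{1/2}-1\big].$$

Thus $|\kappa(H_t)|$ is also at most a fixed power of $A$. By the definition of $\kappa$,

$$\sup_t|H_t|\lesssim1. \tag{5.5}$$

*Step 2: the term $\int\bar\varphi\,\mathrm dH$.* For a function $h$ on $I'_k$, let $[h]_k$ be the sum of its supremum norm and its total variation on that block. The function $\bar\varphi$ is continuous on each block. Integration by parts and (5.5) give

$$\Big|\int\bar\varphi\,\mathrm dH\Big|\lesssim\sum_k[\bar\varphi]_k .$$

Let $p'_k$ be the polynomial equal to $g$ on $I'_k$. Let $P'_k$ be the Taylor polynomial of $s$ of degree $\lceil\alpha\rceil-1$ at the left end of $I'_k$. We write $\bar\varphi=(P'_k-p'_k)/a+(\bar s-P'_k)/a$ and treat the two parts in turn.

On $I'_k$ the function $a^2$ is a positive polynomial of bounded degree. For $p\in\Pi$, the derivative of $p/a$ therefore changes sign a bounded number of times. By the definition of $w'_k$,

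$$[p/a]_k\lesssim\sup_{I'_k}|p/a|\le\frac{\sqrt D}\Delta\,q'_k(p^2)^{1/2},\qquad[1/a]_k\lesssim\frac{\sqrt A}\Delta. \tag{5.6}$$

Suppose that $I'_k$ lies in the block $I_j$ of $g$, where it is preceded by $i$ new blocks. Then $g-p'_k$ vanishes on $I_j$. Also $q'_k\le\theta^iq_j$ on $[-1,\tau_j]$, since every old block contains at least one new block. Summing over $i$ and $j$ gives $\sum_kq'_k((g-p'_k)^2)\lesssim V$. With (3.1), (3.2) and (3.3), it follows that

$$\sum_kq'_k\big((P'_k-p'_k)^2\big)\lesssim x+Q+V .$$

There are $\lesssim D$ blocks, so (5.6) and the Cauchy–Schwarz inequality yield

$$\sum_k\big[(P'_k-p'_k)/a\big]_k\lesssim\frac D\Delta(x+Q+V)^{1/2}.$$

For the second part, each block has length at most $1/D$. If $\alpha\ge1$, then $[\bar s-P'_k]_k\lesssim D^{-\alpha}$. If $\alpha<1$, then

$$[\bar s-P'_k]_k\lesssim D^{-\alpha}+A^{-1/2}+\Delta^2A^{-1/2}|I'_k| .$$

In both cases, (5.6) and $\sqrt A\,D^{-\alpha}\le\sqrt x$ give $\sum_k[(\bar s-P'_k)/a]_k\lesssim D\sqrt x/\Delta+\Delta$. Using $D\sqrt x\lesssim\Delta^2$, we conclude that

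$$\Big|\int\bar\varphi\,\mathrm dH\Big|\lesssim\Delta+\Delta\sqrt{(Q+V)/x}. \tag{5.7}$$

*Step 3: the times of large weight.* By (3.4), $\int(1-J)\,\mathrm d\mu\lesssim\Delta^2\ln^2A$. Proposition 1 gives

$$\mathbb E\|s-g_\circ\|_\circ^2\lesssim\Delta+\ln A+\Delta^{2-2\alpha}\ln^2A\lesssim\Delta,$$

because $\alpha>1/2$ and $\Delta\ge A^{1/(4\alpha)}$. Hence $\|s-g_\circ\|^2_\circ\lesssim\lambda\Delta\le\Delta^2$ with probability at least $1-1/\lambda$.

On this event the martingale $\nu_\circ(g-g_\circ)$ has bracket $\lesssim Q+\Delta^2$. By Lemma 2, applied to its square, it is $\lesssim\lambda(\Delta+Q/\Delta)$ in absolute value outside a further event of probability $\lambda^{-2}$. Finally, (1.2) gives

$$\gamma_\circ(g)-\gamma_\circ(g_\circ)-\|s-g\|_\circ^2=-\|s-g_\circ\|_\circ^2-2\nu_\circ(g-g_\circ).$$

Since $Q=\|J(s-g)\|^2+\|s-g\|_\circ^2$, adding this to (5.2) proves the result. The four exceptional events have total probability at most $4/\lambda$. □

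**Proof of Proposition 3.** We take $s=1+\delta$, where $|\delta|\le1/2$ and $\delta$ depends on finitely many independent uniform signs. Such priors are standard in nonparametric testing (Ingster and Suslina 2003). The exposure $Y\in\{0,A\}$ is determined by finitely many randomized binary decisions, taken at deterministic times. Conditionally on the signs, this gives a process satisfying (1.1).

Let $(\mathcal G_t)$ be generated by $N$ and the decisions. We use two standard facts (Brémaud 1981; Andersen *et al.* 1993). Here they follow from Bayes' formula and the likelihood of a counting process.

* The $\mathcal G$-intensity of $N$ is $Y_t(1+m_t)$, where $m_t=\mathbb E(\delta(t)\mid\mathcal G_{t-})$. For any function $S$ of the signs, between decision times,

$$\mathrm d\,\mathbb E(S\mid\mathcal G_t)=\frac{\operatorname{Cov}(S,\delta(t)\mid\mathcal G_{t-})}{1+m_t}\,\big[\mathrm dN_t-(1+m_t)Y_t\,\mathrm dt\big]. \tag{5.8}$$

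* Suppose that each decision has the same conditional law, given the $\mathcal G$-past, under two mixtures $\mathbb P_0$ and $\mathbb P_1$. Then the Kullback–Leibler divergences on $\mathcal G_1$ satisfy

$$\mathrm{KL}(\mathbb P_i,\mathbb P_{1-i})\le2\,\mathbb E_i\int_0^1(m^1_t-m^0_t)^2\,Y_t\,\mathrm dt,\qquad i=0,1. \tag{5.9}$$

By Pinsker's inequality, (a) holds as soon as one of these divergences is small. Below, $c_0>0$ is a small constant, chosen last in terms of $\alpha$ and $\varepsilon$. The implicit constants do not depend on it.

*Case $\alpha\ge1$.* Take $x=D_{\alpha^*}$ if $z=D_{\alpha^*}$, and $x=D_\alpha$ otherwise. With $\Delta$ and $D$ as in Section 3.2, we have $\Delta=z$ and $\Delta^2\le D\sqrt x$. Set

$$K=\lceil\sqrt x\rceil,\qquad\ell=\frac A{2DK},\qquad b_1^2=\frac{c_0x}A,\qquad\omega=\frac{c_0\Delta}A,\qquad b_0^2=b_1^2-\omega\ge0 .$$

Note that $b_0=0$ when $z=D_{\alpha^*}$. Under $\mathbb P_i$, let $\delta=b_i\sum_I\xi_I\psi_I$, where $I$ runs over the regular partition with $D$ bins. By (5.1), $|\delta|_\alpha\lesssim\sqrt{c_0}$, so $s\in\mathcal H_\alpha$.

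The bins are treated independently. The middle half of each bin is cut into $K$ equal cells. We set $Y=A$ on the successive cells until the bin is *closed*, which can happen at the end of any cell. Elsewhere $Y=0$.

Let $G_i(m)=(b_i^2-m^2)/(1+m)$. In a bin with sign $\xi$, equation (5.8) for $S=b_i\xi$ reads, for the right-continuous version of $m$,

$$\mathrm dm_t=G_i(m_{t-})\big[\mathrm dN_t-(1+m_t)Y_t\,\mathrm dt\big]. \tag{5.10}$$

Let $m^0$ solve (5.10) with $i=0$, starting from zero at the beginning of the bin. On each cell, let $m^1$ solve it with $i=1$, starting from the current value of $m^0$. Both are functions of the observations. At the end of a cell put $\pi=m^1/b_1$ and $\pi_*=m^0/b_1$, which lie in $(-1,1)$, and

$$p=\min\Big\{\frac{1+\pi}{1+\pi_*},\frac{1-\pi}{1-\pi_*}\Big\}\,\mathbb 1_{\{|\pi_*|\le1/2\}} .$$

Under $\mathbb P_0$ the bin stays open with probability $p$. Under $\mathbb P_1$ it stays open with probability $p(1+\xi\pi_*)/(1+\xi\pi)$. Both numbers lie in $[0,1]$.

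Under $\mathbb P_0$ the decisions carry no information on $\xi$, so $m^0$ is the conditional mean of $b_0\xi$. Under $\mathbb P_1$, suppose that $\xi$ has conditional mean $\pi$ just before a decision. Then the bin stays open with conditional probability $p$, and if it does, the conditional mean of $\xi$ becomes $\pi_*$. By induction over the cells, $m^1$ is the conditional mean of $b_1\xi$ while the bin is open, and (5.9) applies.

We now compute under $\mathbb P_0$. On an open cell, $y=m^1-m^0$ starts from zero and satisfies

$$\mathrm dy=\big[G_1(m^1_-)-G_0(m^0_-)\big]\big[\mathrm dN-(1+m^0)A\,\mathrm dt\big]-G_1(m^1)\,y\,A\,\mathrm dt .$$

We have $G_1(m^1)\ge0$ and $|G_1(m^1)-G_0(m^0)|\lesssim\omega+b_1|y|$. Also $b_1^2\ell\le1$. Gronwall's lemma gives $\mathbb E_0y_t^2\lesssim\omega^2\ell$ throughout the cell, conditionally on the past. Therefore

$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\lesssim A\omega^2\ell\lesssim c_0^2\Delta^2/(DK)\le c_0^2 .$$

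Next we show that few bins are closed early. The martingale $m^0$ has variance $\lesssim b_1^4A/D$. By Doob's inequality, $|m^0|$ exceeds $b_1/2$ in a given bin with probability $\lesssim b_1^2A/D\le c_0$. When $|\pi_*|\le1/2$ we have $1-p\le2|y|/b_1$. So the probability of an early closure is

$$\lesssim c_0+\frac{K\omega\sqrt\ell}{b_1}=c_0+\sqrt{c_0}\,\Delta\Big(\frac K{2Dx}\Big)^{1/2}\lesssim\sqrt{c_0}.$$

By Markov's inequality, $\mu([0,1])\ge A/4$ outside an event of $\mathbb P_0$-probability $\lesssim\sqrt{c_0}$. The same holds under $\mathbb P_1$, by Pinsker's inequality.

Under $\mathbb P_i$ we have $\|s-1\|^2=b_i^2\mu([0,1])\le D_\alpha$. We take $\Theta=b_0^2\mu([0,1])$. On the event $\{\mu([0,1])\ge A/4\}$, the gap in (c) is at least $\omega A/4=c_0z/4$. This proves (a)–(d).

*Case $\alpha<1$, $\alpha\ne1/2$.* Here $z=\Delta_\alpha=D_{\alpha^*}$. We use signs at several scales, each scale cancelling the conditional mean of the coarser ones.

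Fix $\sigma$ strictly between $\alpha$ and $1/2$. Fix an integer $K$, depending only on $\alpha$, with $K^\sigma\ge3$ and $K^{|1-\sigma/\alpha|}\ge2$. For integers $n_0$ and $k$ to be chosen and $0\le j\le k$, set

$$n_j=n_0K^j,\qquad e_j=e_0K^{j(1-\sigma/\alpha)},\qquad r_j=e_j/n_j,\qquad b_j=c_0r_j^\alpha=b_0K^{-j\sigma}.$$

The number $e_0$ is fixed by the condition $\max_je_j=1/4$. Then $\sum_je_j\le1/2$ and $\sum_{j\ge1}b_j\le b_0/2$.

The cells of level $0$ form the regular partition with $n_0$ intervals. The *plateau* of a cell $I$ of level $j$ is the concentric interval of length $(1-e_j)|I|$. If $j<k$, it is cut into $K$ equal cells of level $j+1$. A cell of level $j$ has length between $1/(2n_j)$ and $1/n_j$, and the plateaus of level $k$ have total length at least $1/2$.

Let $\phi_I$ be the continuous function equal to $1$ on the plateau of $I$, zero outside $I$, and affine on the two remaining pieces. Under $\mathbb P_1$, let

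$$\delta=\sum_{j=0}^kb_j\sum_{I\text{ of level }j}\xi_I\phi_I .$$

The $r_j$ decrease geometrically and $\alpha<1$, so

$$|\delta(t)-\delta(t')|\lesssim c_0\sum_jr_j^\alpha\min\{1,|t-t'|/r_j\}\lesssim c_0|t-t'|^\alpha .$$

Also $|\delta|\le3b_0/2\le3c_0/2$. Hence $s\in\mathcal H_\alpha$. On the plateaus of level $k$ we have $|\delta|\ge b_0/2$.

For a cell $I$ of level $j$, let $S_I$ be the sum of $b_j\xi_I$ and of the corresponding terms for its ancestors. All cells of level $0$ are retained. Let $I'$ be a child of a retained cell $I$ of level $j$. At the left end of $I'$, compute

$$\pi=-\mathbb E_1(S_I\mid\mathcal G_{t-})/b_{j+1}.$$

If $|\pi|\ge1$, discard $I'$. Otherwise retain it with probability $(1+\pi\xi_{I'})/(1+|\pi|)$. The descendants of a discarded cell are discarded. We set $Y=A$ on the plateaus of the retained cells of level $k$, and $Y=0$ elsewhere.

Under $\mathbb P_0$, we let $s\equiv1$ and draw each decision with its $\mathbb P_1$-conditional probability given the $\mathcal G$-past. We take $\Theta=0$.

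We now compute under $\mathbb P_1$. Just before the decision on $I'$, the sign $\xi_{I'}$ is independent of the past and of the other signs. This has three consequences:

1. The decision does not change the conditional law of the signs of the ancestors.
2. The conditional probability of discarding $I'$ is at most $|\pi|$.
3. If $I'$ is retained, $\xi_{I'}$ has conditional mean $\pi$, so $S_{I'}$ has conditional mean zero.

Thus, in a retained cell $I$ of level $j$, the martingale $\mathbb E_1(S_I\mid\mathcal G_t)$ starts from zero and does not jump at later decisions. The covariance in (5.8) is $\lesssim b_0^2$, so the second moment of this martingale is $\lesssim b_0^4A/n_j$ throughout $I$. On the plateau of a retained cell of level $k$, its left limit is $m^1_t$, while $m^0=0$. By (5.9),

$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\lesssim(Ab_0^2)^2/n_k. \tag{5.11}$$

Moreover, the probability that a given cell of level $k$ is discarded is

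$$\lesssim\sum_{j=0}^k\frac{b_0^2}{b_j}\Big(\frac A{n_j}\Big)^{1/2}. \tag{5.12}$$

This is a geometric sum with ratio $K^{\sigma-1/2}$. We now choose $n_0$ and $k$.

If $\alpha<1/2$, take $n_0=\lceil z\rceil$ and $k$ such that $n_k\ge z^2$. Here $e_0=1/4$, so $Ab_0^2\asymp c_0^2z$. The sum (5.12) is of the order of its first term, which is $\lesssim c_0$.

If $\alpha>1/2$, take $k$ such that $K^{k\sigma}\asymp\sqrt z$, and $n_0=\lceil z^2K^{-k}\rceil$. As $K^k\lesssim z$, we have $n_k\asymp z^2=A^{1/(2\alpha)}$. Here $e_k=1/4$, so $b_k\asymp c_0A^{-1/2}$ and again $Ab_0^2\asymp c_0^2z$. The sum (5.12) is of the order of its last term, which is $\lesssim c_0$.

In both cases (5.11) is $\lesssim c_0^4$. By Markov's inequality, $\mu([0,1])\ge A/4$ outside an event of probability $\lesssim c_0$, and then $\|s-1\|^2\ge Ab_0^2/16\gtrsim c_0^2z$. Finally, $\|s-1\|^2\le9Ab_0^2/4\le D_\alpha$ for small $c_0$. This proves (a)–(d). □

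**Proof of Theorem 2.** (i) Let $g$ be the forecaster of order $\lceil D_\alpha\rceil$, with loss $Q$ and roughness $V$. By Proposition 1, $\mathbb E(Q+V)\lesssim D_\alpha\le\Delta_\alpha^2$.

If $\alpha\le1/2$, put $\hat Q=0$. If $\alpha>1/2$, take $\hat Q=\hat Q_x$ with $x=D_\alpha$. In both cases $\hat Q-Q=O_{\mathbb P}(\Delta_\alpha)$ uniformly over $\mathcal P_\alpha$. This follows from Markov's inequality, combined in the second case with Proposition 2 for a constant $\lambda$.

Set $\hat\gamma=\gamma(g)-\hat Q$. By (1.2),

$$\gamma(f)-\hat\gamma-\|s-f\|^2=\hat Q-Q+2\nu(g-s)-2\nu(f-s).$$

The result follows from (1.3) and Chebyshev's inequality.

(ii) Apply Proposition 3 with $z=\Delta_\alpha$ and $\varepsilon=1/10$. Given $U$, put $U'=U-\gamma(f)+\gamma(1)$. By (1.2),

$$U'-\|s-1\|^2=U-\|s-f\|^2+2\nu(f-1).$$

By (1.3), property (b) and the assumption on $f$, we have $\mathbb E_i\nu(f-1)^2=o(\Delta_\alpha^2)$ for $i=0,1$.

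Consider the test that chooses $\mathbb P_1$ when $U'\ge\Theta+c\Delta_\alpha/2$. By (a), its two error probabilities add up to at least $1-\varepsilon$. By (c), it follows that

$$\sum_{i=0}^1\mathbb P_i\big(|U-\|s-f\|^2|\ge c\Delta_\alpha/4\big)\ge1-2\varepsilon-o(1),$$

uniformly in $U$. For large $A$, one component of one of the mixtures thus has error probability at least $1/3$. □

**Proof of Theorem 3.** (i) If $\alpha\le1/2$, take the forecaster of order $\lceil D_\alpha\rceil$ and $\hat R=CD_\alpha$. Proposition 1 and Markov's inequality give the result.

Let $\alpha>1/2$. Consider the levels $x_i=2^iD_{\alpha^*}$, $i\ge0$, that do not exceed $D_\alpha$. Write $g_i$, $Q_i$, $V_i$ and $\hat Q_i$ for the objects of Section 3.2 at level $x_i$. Put

$$\lambda_i=\frac{20}\eta\,\frac{x_i}{\Delta(x_i)}\ge\frac{20}\eta\,2^{3i/4}.$$

By (3.3), $\Delta(x_i)^2\gtrsim x_i^{3/2}$, so $\lambda_i/\Delta(x_i)\to0$ uniformly in $i$. Hence Proposition 2 applies at every level, with total failure probability at most $\sum_i4/\lambda_i\le\eta/2$.

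Since $\Delta(x_i)\le x_i$, the last term in Proposition 2 is at most $\sqrt{x_i(Q_i+V_i)}$. So there is $C_1=C_1(\alpha,L,\eta)$ such that, on an event $\Omega$ of probability at least $1-\eta/2$,

$$|\hat Q_i-Q_i|\le\tfrac12Q_i+V_i+C_1x_i\qquad\text{for all }i .$$

Let $R_i=2(\hat Q_i+V_i+C_1x_i)_+$. On $\Omega$,

$$Q_i\le R_i\le3Q_i+4V_i+4C_1x_i\qquad\text{for all }i. \tag{5.13}$$

Let $\hat\imath$ minimize $R_i$, and set $(\tilde s,\hat R)=(g_{\hat\imath},R_{\hat\imath})$. The left inequality in (5.13) shows that this pair is honest.

Now let $s\in\mathcal H_\beta$ and $\beta'=\min(\beta,\alpha^*)$. Then $s\in\mathcal H_{\beta'}$ and $\beta'\le d$. Choose $i$ such that $x_i\le D_{\beta'}<2x_i$. Proposition 1 gives $\mathbb E(Q_i+V_i)\lesssim D_{\beta'}$. Markov's inequality at level $\eta/2$ and the right inequality in (5.13) give the bound on $\hat R$.

(ii) Apply Proposition 3 with $z=D_{\alpha^*}$ and $\varepsilon=\eta/2$. Consider the observable event

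$$E=\{\|1-\tilde s\|^2\le\hat R<cz/4\}.$$

By the triangle inequality, $E$ cannot occur if both $\|s-1\|^2\ge cz$ and $\|s-\tilde s\|^2\le\hat R$. Hence $\mathbb P_1(E)\le\eta+\varepsilon$, and so $\mathbb P_0(E)\le\eta+2\varepsilon$. Honesty under $\mathbb P_0$ now gives $\mathbb P_0(\hat R<cz/4)\le2\eta+2\varepsilon=3\eta$.

(iii) Sufficiency follows from (i). Let $\beta>\alpha^*$, so that $D_\beta=o(D_{\alpha^*})$. If $\alpha\ne1/2$, the process in (ii) belongs to $\mathcal P_\beta$ and $1-3\eta>\eta$, so no honest pair adapts to $\beta$. If $\alpha=1/2$, choose $\alpha_1>1/2$ with $\alpha_1^*<\beta$. A pair that is honest over $\mathcal P_{1/2}$ is also honest over $\mathcal P_{\alpha_1}$, and the same argument applies. □
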